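\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mbA}{\mathbf{A}}
\newcommand{\mbB}{\mathbf{B}}
\newcommand{\mbU}{\mathbf{U}}
\newcommand{\mbV}{\mathbf{V}}
\newcommand{\mbX}{\mathbf{X}}
\newcommand{\mbY}{\mathbf{Y}}
\newcommand{\mbZ}{\mathbf{Z}}
\newcommand{\Kr}{\mathcal{K}_r}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Short Proof of the Recovery Bound for Mixed-Precision Matrix Completion via Random Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the recovery theorem of Eamaz, Yeganegi, Hu, Soltanalian and Sun for mixed-precision matrix completion. The theorem states that, with high probability, any two bounded low-rank complex matrices with the same dithered one-bit and multi-bit samples are close in $\ell_1$-norm. We round the two factors of a matrix to integers, which gives one finite net that is accurate on every sampling pattern. A single union bound then finishes the proof, with no quasi-isometric embedding and no imported entropy estimate. The argument also lowers the dependence of the sample size on the accuracy $\varepsilon$ from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, up to a logarithm.
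\end{abstract}

\begin{IEEEkeywords}
Consistent reconstruction, dithering, matrix completion, mixed-precision quantization, random rounding.
\end{IEEEkeywords}

\section{Introduction}

Automotive radars that pool their measurements can synthesize a large sparse array, but each of them must send its data to a fusion center. To lighten this traffic, Eamaz \emph{et al.}~\cite{EYHSS} use one-bit analog-to-digital converters (ADCs) on most channels and multi-bit ADCs on the rest, and they recover the array response by low-rank matrix completion. Their work follows earlier studies of one-bit completion under a likelihood model~\cite{DPBW} and with designed dithers~\cite{EYS}. Their main result~\cite[Theorem~1]{EYHSS} bounds the distance between any two low-rank matrices that produce the same quantized samples.

The proof in~\cite{EYHSS}, the only one we know of, goes through a two-sided quasi-isometric embedding. It computes the mean quantized distance, applies Hoeffding's inequality, and takes a union bound over a net whose size comes from quoted estimates of Kolmogorov entropy and Gaussian complexity. The results are then assembled over the two precisions and over the real and imaginary parts. The passage from the net to the whole set is not argued there. It needs an argument, because the quantizer is discontinuous and a matrix may differ from its nearest net point mainly on the sampled entries.

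In quantized compressed sensing, the discontinuity is handled by showing that distant net points are separated by many thresholds \emph{with a margin}. We take this idea from Plan and Vershynin~\cite{PV}; see Jacques~\cite{Jacques} and Dirksen and Mendelson~\cite{DM} for dithered measurements. Those results concern Gaussian measurement vectors, or vectors satisfying a moment equivalence that entry sampling satisfies only with dimension-dependent constants. One can instead count the sign patterns of low-rank matrices, as Srebro, Alon and Jaakkola do~\cite{SAJ}, but that count rests on real algebraic geometry.

In this paper, we use a net that approximates every matrix on the sampled entries, \emph{whatever those entries are}. The passage from the net to the whole set then follows from the triangle inequality. The net comes from random rounding, which Alon and Klartag~\cite{AK} used to compress inner products and which was applied to low-rank factors in~\cite{SSP}. Fixing a lattice net first and choosing the rounded point after seeing the measurements is an idea of Klartag and Livshyts~\cite{KL,Livshyts}. Our addition is to factor the matrix in a basis adapted to the sample, which keeps the rank and the dimensions out of the logarithm. Both precisions and both parts of a complex entry are handled by one count. Beyond the Markov and Cauchy--Schwarz inequalities, we quote only Maclaurin's inequality, and only for sampling without replacement.

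\underline{\emph{Notation}}: Matrices are bold capitals, and $Z_\omega$ is the entry of $\mbZ\in\mathbb{C}^{n_1\times n_2}$ at the location $\omega=(i,j)$. We put $\|\mbZ\|_1=\sum_\omega|Z_\omega|$. For a list of locations $\Omega=(\omega_1,\dots,\omega_{m'})$, the mean moduli over the whole matrix and over the list are
\[
\av{\mbZ}=\frac{\|\mbZ\|_1}{n_1n_2},\qquad
\av{\mbZ}_\Omega=\frac1{m'}\sum_{k=1}^{m'}|Z_{\omega_k}|.
\]
The \emph{parts} of a complex number are its real and imaginary parts. Logarithms are natural.

\section{Low-Rank Matrix Completion with Mixed-Precision ADCs}

We first recall the measurement model of~\cite[Theorem~1]{EYHSS}, and then state the rounding lemma and the recovery theorem.

\subsection{Uniform Sampling with Mixed Quantization Precision}

For $\alpha>0$ and $1\le r\le\min(n_1,n_2)$, let $\Kr$ be the set of matrices in $\mathbb{C}^{n_1\times n_2}$ of rank at most $r$ whose entries have both parts in $[-\alpha,\alpha]$. Its $\ell_1$-radius is $\|\Kr\|=\sqrt2\,\alpha n_1n_2$.

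A list $\Omega$ of $m'=m'_1+m'_2$ locations is drawn uniformly, with or without replacement. Of these samples, $m'_1$ go to one-bit ADCs and $m'_2$ to multi-bit ADCs. The assignment may depend on $\Omega$. Each part $x$ of a sampled entry is recorded as
\begin{equation}\label{eq:adc}
\frac{\Delta_1}{2}\operatorname{sgn}(x+\tau)\quad\text{(type $1$)}
\qquad\text{or}\qquad
\Delta_2\left(\left\lfloor\frac{x+\tau}{\Delta_2}\right\rfloor+\frac12\right)\quad\text{(type $2$)}.
\end{equation}
Given the locations and the assignment, the dithers $\tau$ are independent, and uniform on $[-\Delta_\ell/2,\Delta_\ell/2]$ for an ADC of type $\ell$. As in~\cite{EYHSS}, the one-bit dither covers the dynamic range, that is, $\Delta_1\ge2\alpha$. We write $\Delta=\max(\Delta_1,\Delta_2)$, and $K\ge1$ for the alphabet parameter of the multi-bit ADC in~\cite{EYHSS}.

Call the points of $\Delta_\ell\mathbb{Z}-\tau$ the \emph{thresholds} for that part of that sample. We need only one property of~\eqref{eq:adc}:
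\begin{equation}\label{eq:sep}
\text{if a threshold lies strictly between $x,y\in[-\alpha,\alpha]$, then $x$ and $y$ are recorded differently.}
\end{equation}
This is clear for type $2$. For type $1$, such a threshold lies in $(-\Delta_1/2,\Delta_1/2)$, so it equals $-\tau$.

\subsection{Recovery from Mixed-Quantized Samples}

\begin{definition}
Two matrices $\mbX,\mbY\in\Kr$ are \emph{consistent} if, with the same locations and dithers, they give the same outputs~\eqref{eq:adc} for both parts of every sample.
\end{definition}

In the following deterministic lemma, the net is fixed before the locations are known.

\begin{lemma}\label{lem:net}
Let $\alpha\le\frac12$ and $0<\gamma\le1$. There is a set $\cG$ of at most $(30/\gamma)^{2r(n_1+n_2)}$ matrices, whose entries have both parts in $[-\frac12,\frac12]$, such that for every list $\Omega$ and every $\mbX\in\Kr$, some $\mbA\in\cG$ satisfies
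\[
\av{\mbX-\mbA}+\av{\mbX-\mbA}_\Omega\le\gamma .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\varepsilon_1,\varepsilon_2>0$, $\varepsilon=\varepsilon_1+\varepsilon_2$ and $C=1040$. Suppose that
\begin{equation}\label{eq:old}
m'\ge C\Delta^2\min(\varepsilon_1,\varepsilon_2)^{-2}\,r(n_1+n_2)\log\left(1+\frac{\|\Kr\|}{\rho}\right)
\end{equation}
for some $0<\rho\le2n_1n_2\varepsilon$, or that
\begin{equation}\label{eq:new}
m'\ge C\,\frac{\Delta}{\varepsilon}\,r(n_1+n_2)\log\left(1+\frac{\Delta}{\varepsilon}\right).
\end{equation}
Then, outside an event of probability at most
\begin{equation}\label{eq:prob}
e^{-\varepsilon^2m'/\Delta^2}\le
\max\left(e^{-\varepsilon_1^2m'_1/\Delta_1^2},\;e^{-\varepsilon_2^2m'_2/(K^2\Delta_2^2)}\right),
\end{equation}
all consistent pairs $\mbX,\mbY\in\Kr$ satisfy
\begin{equation}\label{eq:goal}
\|\mbX-\mbY\|_1\le2n_1n_2(\varepsilon_1+\varepsilon_2).
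\end{equation}
\end{theorem}

Appendix~\ref{app} proves the lemma and the theorem.

Under~\eqref{eq:old}, this is~\cite[Theorem~1]{EYHSS}, where the failure probability is four times the right side of~\eqref{eq:prob}. We have made two conventions explicit. First, the squared quantizer scale, which the derivation in~\cite{EYHSS} absorbs into the symbol $\gtrsim$, is displayed in~\eqref{eq:old}. Second, $\|\Kr\|$ is not defined in~\cite{EYHSS}, and we measure it in the norm of~\eqref{eq:goal}. The proof applies unchanged to the Frobenius radius $\alpha\sqrt{2n_1n_2}$ with $\rho\le2\sqrt{n_1n_2}\,\varepsilon$, which includes the range $\rho\le\varepsilon$ used for the net in~\cite{EYHSS}.

Pairing the Frobenius radius with $\rho=2n_1n_2\varepsilon$ would make the statement false. Indeed, take $r=1$, $n_1=n_2=n$ and $\varepsilon<\alpha/2$. The right side of~\eqref{eq:old} would stay bounded as $n\to\infty$, so $m'$ could be held fixed. The matrix equal to $0$ on the sampled rows and to $\alpha$ elsewhere is consistent with the zero matrix, and its $\ell_1$-norm is at least $\alpha n(n-m')>2n^2\varepsilon$ for large $n$.

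\section{Discussion}

The recovery bound requires only that distant matrices be told apart by some sample, so there is no need to estimate their quantized distance. The direct argument gives condition~\eqref{eq:new}, which saves a factor of order $\Delta/\varepsilon$, up to the logarithm. The guarantee is also the same for every assignment of ADCs to samples, in line with the insensitivity to ADC placement observed numerically in~\cite{EYHSS}. Like the original theorem, it concerns consistent matrices under uniform sampling with independent dithers. It does not cover the deterministic Hankel pattern of a physical array, where values repeat along anti-diagonals.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:net}]
Put $d=2r(n_1+n_2)$ and $R=4/\gamma$, and identify $\mathbb{C}^{n_1\times r}\times\mathbb{C}^{r\times n_2}$ with $\mathbb{R}^d$. For each integer point $(\widetilde\mbU,\widetilde\mbV)$ of $\mathbb{R}^d$ with $\ell_1$-norm at most $(R+1)d$, form $\widetilde\mbU\widetilde\mbV/(R^2\sqrt r)$ and clip both parts of each entry to $[-\frac12,\frac12]$. Let $\cG$ be the set of resulting matrices. Since $\sum_{k\ge1}e^{-k/(R+1)}\le R+1$,
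\[
|\cG|\le\sum_{\mathbf{z}\in\mathbb{Z}^d}e^{\,d-\|\mathbf{z}\|_1/(R+1)}\le\bigl(e(2R+3)\bigr)^d\le(30/\gamma)^d .
\]

Given $\Omega$, let $\mu$ be the average of the uniform distribution on all locations and the empirical distribution of $\Omega$. Its row sums satisfy $w_i\ge1/(2n_1)$. Expand the columns of $\mbX$ in $r$ vectors that are orthonormal for the inner product $\sum_iw_ix_i\overline{y_i}$. Each column has norm at most $1$ in this inner product, because $|X_{i,j}|\le1$. Multiplying the $r$ vectors by $R$ and the coefficients by $R\sqrt r$ gives $\mbU\mbV=R^2\sqrt r\,\mbX$, where the rows $\mathbf{u}_i$ of $\mbU$ and the columns $\mathbf{v}_j$ of $\mbV$ satisfy
\begin{equation}\label{eq:fac}
\sum_iw_i\|\mathbf{u}_i\|_2^2=R^2r,\qquad\|\mathbf{v}_j\|_2^2\le R^2r .
\end{equation}
Thus $(\mbU,\mbV)\in\mathbb{R}^d$ has squared Euclidean norm at most $R^2r(2n_1+n_2)\le R^2d$, and hence $\ell_1$-norm at most $Rd$.

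Round each of these $d$ coordinates up or down to an integer, independently and preserving its mean. Every outcome $(\widetilde\mbU,\widetilde\mbV)$ has $\ell_1$-norm at most $(R+1)d$, so it defines some $\mbA\in\cG$. A rounded complex entry has variance at most $\frac12$, so for entries $u$ of $\mbU$ and $v$ of $\mbV$, the product $\tilde u\tilde v$ has mean $uv$ and variance at most $(|u|^2+\frac12)(|v|^2+\frac12)-|uv|^2$. Summing over $r$ independent products gives
\[
\mathbb{E}\bigl|(\widetilde\mbU\widetilde\mbV-\mbU\mbV)_{i,j}\bigr|^2\le\frac{\|\mathbf{u}_i\|_2^2+\|\mathbf{v}_j\|_2^2}{2}+\frac r4 .
\]
Clipping does not increase the distance to $X_{i,j}$, so by~\eqref{eq:fac},
\[
\mathbb{E}\sum_\omega\mu_\omega|X_\omega-A_\omega|^2\le\frac{R^2r+r/4}{R^4r}\le\frac4{R^2}.
\]
Choose an outcome for which the sum is at most $4/R^2$. By Cauchy--Schwarz,
$\av{\mbX-\mbA}+\av{\mbX-\mbA}_\Omega=2\sum_\omega\mu_\omega|X_\omega-A_\omega|\le4/R=\gamma$.
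\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The inequality in~\eqref{eq:prob} holds because $\Delta$ is one of $\Delta_1,\Delta_2$. If $\varepsilon\ge\sqrt2\,\alpha$, then~\eqref{eq:goal} holds for all pairs, so assume $\varepsilon<\sqrt2\,\alpha$. In this case~\eqref{eq:old} implies~\eqref{eq:new}, since $\log(1+\|\Kr\|/\rho)\ge\log\frac32>\frac14$, $\min(\varepsilon_1,\varepsilon_2)\le\varepsilon/2$ and $\log(1+\Delta/\varepsilon)\le\Delta/\varepsilon$.

Rescale so that $\Delta=1$. Then $\alpha\le\frac12$ and $\varepsilon<1/\sqrt2$. Put $\delta=\varepsilon/20$, and take $\cG$ from Lemma~\ref{lem:net} with $\gamma=\delta^2$. Since $2.4^{11}>12000$, we have $30/\gamma=12000/\varepsilon^2\le(1+1/\varepsilon)^{13}$, and~\eqref{eq:new} gives $|\cG|^2\le e^{\delta m'}$.

\emph{Distant net points are split often.} Fix $\mbA,\mbB\in\cG$ with $\av{\mbA-\mbB}>39\delta$. Say that a sample at $\omega$ \emph{splits} this pair if, in the real or the imaginary part, one of its thresholds lies between $A_\omega$ and $B_\omega$ at distance more than $\delta$ from both. Let $S$ be the number of samples that split the pair.

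In one of the two parts, $A_\omega$ and $B_\omega$ differ by at least $|A_\omega-B_\omega|/\sqrt2$, and by at most $1$. The thresholds form a uniformly shifted lattice of spacing at most $1$, which meets a given interval of length $t\le1$ with probability at least $t$. Hence, given the locations and the assignment, the samples split the pair independently, and a sample at $\omega$ does so with probability at least
\[
p_\omega=|A_\omega-B_\omega|/\sqrt2-2\delta\le1 .
\]
The mean of $p_\omega$ over all locations exceeds $39\delta/\sqrt2-2\delta>25\delta$. As $1-e^{-2}>\frac45$,
\[
\mathbb{E}\,e^{-2S}\le\mathbb{E}\prod_{k=1}^{m'}\left(1-\tfrac45p_{\omega_k}\right)\le(1-20\delta)^{m'} .
\]
For sampling with replacement, the last step uses independence. Without replacement, it uses Maclaurin's inequality~\cite[Theorem~52]{HLP}: for a finite family of nonnegative numbers, the mean of the products over all $m'$-element subfamilies is at most the $m'$-th power of the mean of the family.

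Markov's inequality now gives $\Pr(S\le2\delta m')\le e^{4\delta m'-20\delta m'}$. By the union bound, outside an event of probability at most
\[
|\cG|^2e^{-16\delta m'}\le e^{-15\delta m'}=e^{-3\varepsilon m'/4}\le e^{-\varepsilon^2m'},
\]
every pair in $\cG$ with $\av{\mbA-\mbB}>39\delta$ is split by more than $2\delta m'$ samples.

\emph{Approximations of a consistent pair are split rarely.} Let $\mbX,\mbY\in\Kr$ be consistent, and let $\mbA,\mbB\in\cG$ be their approximations from Lemma~\ref{lem:net} for the observed list $\Omega$. If a sample at $\omega$ splits $\mbA,\mbB$, then $|X_\omega-A_\omega|+|Y_\omega-B_\omega|>\delta$. Otherwise the splitting threshold would lie strictly between the corresponding parts of $X_\omega$ and $Y_\omega$, which by~\eqref{eq:sep} contradicts consistency. The number of splitting samples is therefore at most
\[
\frac{m'}{\delta}\bigl(\av{\mbX-\mbA}_\Omega+\av{\mbY-\mbB}_\Omega\bigr)\le2\delta m' .
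\]
Outside the exceptional event, this forces $\av{\mbA-\mbB}\le39\delta$. Hence $\av{\mbX-\mbY}\le39\delta+2\delta^2\le40\delta=2\varepsilon$, which is~\eqref{eq:goal}.
\end{IEEEproof}

\end{document}
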